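\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of common volatility in non-Gaussian structural VARs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much precision is lost when all shocks of a structural vector autoregression are multiplied by one unobserved volatility process. The standardized shocks are independent and non-Gaussian, with unknown smooth densities and six moments. We divide each mean-independence moment condition by a power of the norm of the remaining shocks. Given $n\ge4$ variables and a $\sqrt T$-consistent starting value, the resulting GMM estimator of the relative impact responses has the same normal limit for every volatility process with bounded fifth and inverse fifth moments, stationary or not. For large $n$, its asymptotic variance exceeds the bound for observed volatility and known densities by an explicit term of order $1/n$, up to $O(n^{-2})$. Under smooth exogenous stochastic volatility, such as a Gaussian AR(1) in logs, this term is unavoidable in the local minimax sense, even if all distributions are known. In contrast, under iid lognormal volatility, GMM with polynomial moments of any order loses a factor that does not shrink to one with $n$ and is unbounded in the variance of log volatility.
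\end{abstract}

\section{Introduction}

Independent non-Gaussian shocks identify a structural vector autoregression (SVAR) without exclusion restrictions or instruments. The impact matrix can then be estimated by likelihood methods \citep{LMS17,GMR17} or by the generalized method of moments (GMM) \citep{LL21,K21}. Efficiency under independence is well understood: the relative impact responses can be estimated as precisely as if the shock densities were known \citep{AC97,CB06}. The main objection to the approach is that macroeconomic shocks tend to be large at the same time. As \citet{MPQ22} point out, a single volatility factor, as in the large VARs of \citet{CCM16}, already destroys independence.

\citet{KW} respond with a GMM estimator that requires only mean independence of the shocks. They derive its optimal weighting for iid shocks and show how to estimate the weight reliably. In their simulations with shared volatility it stays centered, while likelihood-based estimators do not. Their efficiency result is relative to a fixed set of polynomial moments, and it leaves two questions open. First, how much information about the impact matrix does common volatility actually remove? Second, can the remaining information be recovered without a model for the volatility or for the densities? This paper answers both, up to an error of order $n^{-2}$ in the number of variables $n$, for the case in which one volatility process multiplies independent, smooth, non-Gaussian shocks.

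Our first contribution is an estimator whose limit distribution does not depend on the volatility. A moment condition such as $\E[\varepsilon_{1,t}\varepsilon_{2,t}^3]=0$ remains valid after division by $|\varepsilon_{-1,t}|^4$, where $\varepsilon_{-1,t}$ collects all shocks but the first. The common volatility cancels from this ratio at every date. For $n\ge4$, one GMM step on such ratios from a $\sqrt T$-consistent starting value has the same normal limit for all volatility processes with bounded fifth and inverse fifth moments (Theorem~\ref{thm:limit}). No stationarity or mixing is needed, and the estimator is adaptive to the intercept and the slopes.

Our second and main contribution is the price of common volatility. Let $V^o$ be the Cram\'er--Rao bound for a relative impact coefficient when the volatility is observed and the densities are known. For large $n$, the asymptotic variance of the estimator is
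\[
V^o+\Delta+O(n^{-2}),
\]
where $\Delta$ is explicit and of order $1/n$ (Theorem~\ref{thm:price}). Under smooth exogenous stochastic volatility, the same expression is a local minimax lower bound for all estimators, including those that know the densities, the reduced form and the law of the volatility (Theorem~\ref{thm:lower}). Failing to observe the volatility therefore costs $\Delta$, and ignorance of all distributions adds at most $O(n^{-2})$. Polynomial moments cannot achieve this. Under iid lognormal volatility, their variance exceeds $V^o$ by a factor that is bounded away from one in every dimension and for every order (Proposition~\ref{prop:poly}).

Several papers study linear mixtures with dependent variances. \citet{KM05} show that many estimating equations of independent component analysis remain valid for them. \citet{MZ24} and \citet{RSZ25} establish identification from zero patterns in moment tensors and propose minimum distance estimators, and \citet{MRSZ26} show that independence-based procedures can fail in population under a common scale. To our knowledge, the information lost to common volatility has not been determined before. The closest analogue concerns second moments. The scatter estimator of \citet{T87} uses only the directions of elliptical observations, is distribution-free, and has Gaussian efficiency $n/(n+2)$. It carries no information on the rotation that structural analysis needs. We borrow the idea of discarding the radius from that work. Division by the size of neighboring signals is also familiar as divisive normalization \citep{SS01}. The regularized weight follows \citet{CF00}, and the lower bound is a van Trees argument in the manner of \citet{GL95}.

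Section~\ref{sec:model} sets up the model, and Section~\ref{sec:est} introduces the estimator. Section~\ref{sec:price} contains the variance expansion and the lower bound, Section~\ref{sec:poly} treats polynomial moments, and Section~\ref{sec:concl} concludes. Proofs and a construction of the starting value are in the appendices.

\section{The SVAR with common volatility}
\label{sec:model}

Let $Z_{t-1}=(1,y_{t-1}',\ldots,y_{t-p}')'$ and consider
\begin{equation}\label{eq:svar}
y_t=A_0Z_{t-1}+B_0\varepsilon_t,\qquad \varepsilon_t=\sigma_t\eta_t,\qquad t=1,\ldots,T,
\end{equation}
where $y_t\in\R^n$ is observed and the scalar $\sigma_t>0$ is not. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm.

\begin{assumption}\label{ass:dgp}{\ }
\begin{enumerate}[label=(\roman*)]
\item $n\ge4$, $B_0$ is nonsingular, the lag polynomial is stable with known order $p$, and the initial values are fixed.
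\item For some filtration $(\F_t)$, $\sigma_t$ is $\F_{t-1}$-measurable. The $\eta_t$ are identically distributed, $\F_t$-measurable and independent of $\F_{t-1}$.
\item The law of $(\sigma_t)$ may depend on $T$, and $\sup_{t,T}\E[\sigma_t^5+\sigma_t^{-5}]<\infty$.
\end{enumerate}
\end{assumption}

The filtration may contain latent variables. Subject to (iii), the assumption covers stochastic volatility, Markov switching, feedback from past shocks and deterministic breaks.

\begin{assumption}\label{ass:shocks}
The components $\eta_1,\ldots,\eta_n$ of a generic draw $\eta$ are independent, with mean zero, variance one and positive $C^3$ densities $q_k$. For some constant $\kappa$, the scores $\lambda_k=-q_k'/q_k$ satisfy
\[
|\lambda_k'(x)|\le\kappa,\qquad |x\lambda_k''(x)|\le\kappa,\qquad \E[\eta_k^6]\le\kappa,\qquad J_k:=\E[\lambda_k(\eta_k)^2]\ge1+1/\kappa .
\]
\end{assumption}

Since $J_k=1$ only for the normal density, the last condition makes every shock non-Gaussian. Skewness is allowed. Examples are logistic densities, non-Gaussian finite normal mixtures, and Student-$t$ and Pearson type-IV densities with six moments. When there is no ambiguity, a function with subscript $k$ is evaluated at $\eta_k$.

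We measure the error of an impact matrix $B$ by
\[
\vartheta_{ij}(B)=\frac{(B_0^{-1}B)_{ij}}{(B_0^{-1}B)_{jj}},\qquad i\ne j .
\]
This is the weight of true column $i$ in column $j$ of $B$, relative to the weight of true column $j$. These coefficients determine the columns of $B$ up to scale, and hence all impact responses under a unit-effect normalization.

Suppose that $\sigma_t$ were observed and the $q_k$ known. In the parametrization $B=B_0(I_n+H)$, the score of an off-diagonal entry $H_{kl}$ is $\lambda_k\eta_l$. It is orthogonal to the scores of the diagonal entries and of the reduced form. The efficient influence function and the Cram\'er--Rao bound for $\vartheta_{ij}$ are then
\begin{equation}\label{eq:oracle}
\varphi_{ij}=\frac{J_j\lambda_i\eta_j-\lambda_j\eta_i}{J_iJ_j-1},\qquad V^o_{ij}=\E[\varphi_{ij}^2]=\frac{J_j}{J_iJ_j-1}.
\end{equation}
This is also the familiar bound for independent shocks with constant volatility \citep{TKO06}. We call it the oracle bound.

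\section{GMM with self-normalized moments}
\label{sec:est}

For each shock $l$ and each vector $\mathbf m=(m_k)_{k\ne l}$ of nonnegative integers, with sum $d$, define
\begin{equation}\label{eq:g}
g_{l,\mathbf m}(x)=2^{-d}\,\frac{x_l\prod_{k\ne l}x_k^{m_k}}{|x_{-l}|^{d+1}},
\end{equation}
where $x_{-l}$ omits coordinate $l$. The numerators with $1\le d\le3$ are the cross-moments that \citet{KW} use under mean independence. The denominator does not involve $x_l$, so $\E[g_{l,\mathbf m}(\eta)]=0$ whatever the densities are. The ratio is homogeneous of degree zero, so $g_{l,\mathbf m}(\varepsilon_t)=g_{l,\mathbf m}(\eta_t)$.

Let $g$ stack the functions \eqref{eq:g} with $d\le d_T$, for any sequence $d_T\to\infty$. Let $D(x)$ be the matrix with the $n$ columns $\partial_kg(x)$, followed by the $n(n-1)$ columns $x_l\partial_kg(x)$, $k\ne l$. We start from estimators $(\tilde A,\tilde B)$ such that, for some positive and possibly random scalars $k_T$,
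\begin{equation}\label{eq:start}
\tilde A-A_0=O_p(T^{-1/2}),\qquad k_T\tilde B-B_0=O_p(T^{-1/2}).
\end{equation}
The procedure is equivariant under reordering and sign changes of the columns of $\tilde B$, so we take these to be labeled as in $B_0$. Appendix~\ref{app:start} constructs a starting value when eighth moments are bounded and every shock has nonzero skewness or excess kurtosis.

With $\tilde e_t=\tilde B^{-1}(y_t-\tilde AZ_{t-1})$, let $\bar g$, $\hat S$ and $\hat G$ be the sample means of $g(\tilde e_t)$, $g(\tilde e_t)g(\tilde e_t)'$ and $D(\tilde e_t)$. The estimator is
\begin{equation}\label{eq:est}
\hat W=\Big(\hat S+\frac{I}{\log T}\Big)^{-1},\qquad
\binom{\hat\mu}{\hat h}=(\hat G'\hat W\hat G)^{-1}\hat G'\hat W\bar g,\qquad
\hat B=\tilde B(I_n+\hat H),
\end{equation}
where $\hat H$ has zero diagonal and off-diagonal entries $\hat h$. The auxiliary vector $\hat\mu\in\R^n$ absorbs the estimation error of the reduced form and is discarded.

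To state the limit, let $\ell$ stack the $n$ scores $\lambda_k$ and the $n(n-1)$ scores $\lambda_k\eta_l$ in the order of the columns of $D$. Let $\cH$ be the closed linear span of all functions \eqref{eq:g} in $L^2(\eta)$, let $\Pi$ be the orthogonal projection onto $\cH$, and put $\cJ=\E[(\Pi\ell)(\Pi\ell)']$.

\begin{theorem}\label{thm:limit}
Under Assumptions~\ref{ass:dgp} and~\ref{ass:shocks} and condition \eqref{eq:start}, $\cJ$ is nonsingular and, for all $i\ne j$,
\[
\sqrt T\,\vartheta_{ij}(\hat B)=\frac1{\sqrt T}\sum_{t=1}^T\psi_{ij}(\eta_t)+o_p(1),
\]
where $\psi_{ij}$ is the entry of $\cJ^{-1}\Pi\ell$ in the position of $\lambda_i\eta_j$. Hence $\sqrt T\,\vartheta(\hat B)$ has a centered normal limit whose covariance, the lower right block of $\cJ^{-1}$, depends only on $q_1,\ldots,q_n$. The same block of $(\hat G'\hat W\hat G)^{-1}$ estimates it consistently.
\end{theorem}

The proof uses $B_0$ only through bounds on $B_0$ and $B_0^{-1}$. It therefore also applies along local alternatives for $B_0$, and the estimator is regular whenever \eqref{eq:start} holds along them.

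The estimator is also robust to further dependence among the shocks. Replace Assumption~\ref{ass:shocks} by mean independence, $\E[\eta_l\mid\eta_{-l}]=0$, with a positive $C^1$ joint density $q$, and put $\lambda_k=-\partial_k\log q$. The same proof gives the same conclusions if $\ell$ is square integrable, $\cJ$ is nonsingular, $\E|\eta|^5<\infty$, and each ratio $(1+|\eta|)/|\eta_{-l}|$ has a moment of order $5/2$.

\section{Asymptotic efficiency and the price of common volatility}
\label{sec:price}

Write $V_{ij}=\E[\psi_{ij}^2]$ for the asymptotic variance in Theorem~\ref{thm:limit}. Its distance from the oracle bound is governed by the scale scores $\tau_k(x)=x\lambda_k(x)-1$. Define
\[
\cI_k=\E[\tau_k^2],\qquad \chi_k=\E[\tau_k\lambda_k],\qquad \xi_k(x)=\lambda_k(x)+x\lambda_k'(x)-\chi_k .
\]
For a fixed pair $i\ne j$, the sums
\[
\Gamma_0=\sum_{k\ne i,j}\cI_k,\qquad \Gamma_l=\sum_{k\ne i,j}\big(\cI_k-\chi_k^2V^o_{kl}\big),\quad l\in\{i,j\},
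\]
measure the information that the other shocks carry about the current log volatility. The deduction in $\Gamma_l$ arises because skewed shocks partly confound a change in scale with a loading on shock $l$. Set
\begin{equation}\label{eq:Delta}
\Delta_{ij}=\frac1{(J_iJ_j-1)^2}\left[\frac{J_j^2\,\E\xi_i^2+\E\xi_j^2-2J_j\cI_i\cI_j}{\Gamma_0}+\frac{J_j^2\chi_i^2}{\Gamma_j}+\frac{\chi_j^2}{\Gamma_i}\right].
\end{equation}

\begin{theorem}\label{thm:price}
There are constants $C$ and $n_0$, depending only on $\kappa$, such that under Assumption~\ref{ass:shocks}, for all $n\ge n_0$ and $i\ne j$,
\[
\big|V_{ij}-V^o_{ij}-\Delta_{ij}\big|\le\frac{C}{n^2}.
\]
Moreover, $c_{ij}/n\le\Delta_{ij}\le C/n$, where $c_{ij}>0$ depends only on $\kappa$, $q_i$ and $q_j$.
\end{theorem}

The theorem describes limits as $T\to\infty$ for fixed $n$, and then compares them across $n$. Its difficulty is that the number of nuisance parameters grows like $n^2$. Each oracle score is within $O(n^{-1/2})$ of $\cH$, but these errors could accumulate when $\cJ$ is inverted. Lemma~\ref{lem:uniform} prevents this by bounding $\cJ$ below uniformly in $n$.

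For identical symmetric densities, \eqref{eq:Delta} becomes
\[
\frac{\Delta_{ij}}{V^o_{ij}}=\frac{(J^2+1)\E\xi^2-2J\cI^2}{J(J^2-1)\,\cI}\cdot\frac1{n-2}.
\]
Student-$t$ shocks with nine degrees of freedom have $J=15/14$, $\cI=3/2$ and $\E\xi^2=143J/56$, so the leading term of the relative loss is about $4.4/(n-2)$.

The estimator discards the size of the shocks and makes no use of persistence in the volatility. One might expect a correctly specified stochastic volatility model to do better. The next result shows that it cannot do so at order $1/n$.

\begin{assumption}\label{ass:sv}
The vector $s=(\log\sigma_1,\ldots,\log\sigma_T)$ is independent of $(\eta_t)$ and has a positive $C^1$ density $\pi_T$. For some constant $\iota$ and all $T$, $\ T^{-1}\sum_{t=1}^T\E[(\partial_t\log\pi_T(s))^2]\le\iota$.
\end{assumption}

A stationary Gaussian AR(1) for $\log\sigma_t$ with innovation variance $\omega^2$ satisfies Assumptions~\ref{ass:dgp}(iii) and~\ref{ass:sv} if it is independent of $(\eta_t)$. One can take $\iota=2/\omega^2$, however persistent the process is.

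\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{ass:dgp}, \ref{ass:shocks} and~\ref{ass:sv} hold, and fix $i\ne j$. There is a matrix $H$ with zero diagonal and $H_{ij}=1$ with the following property. Consider the model with impact matrix $B=B_0(I_n+hH)$ in which only $h=\vartheta_{ij}(B)$ is unknown. Every sequence of estimators $\hat h_T$ satisfies
\[
\lim_{a\to\infty}\liminf_{T\to\infty}\sup_{|h|\le a/\sqrt T}\E_h\min\{T(\hat h_T-h)^2,4a^2\}\ \ge\ V^o_{ij}+\Delta_{ij}-\frac{C(1+\iota)}{n^2},
\]
where $C$ depends only on $\kappa$. The right-hand side is also a lower bound for the second moment of the limit distribution of any regular estimator.
\end{theorem}

Thus, given a starting value, the best variance that a regular estimator can guarantee across the volatility processes of Assumption~\ref{ass:dgp} is $V^o_{ij}+\Delta_{ij}+O(n^{-2})$, and \eqref{eq:est} delivers it. Some condition like Assumption~\ref{ass:sv} is needed for the lower bound, since the oracle bound is attainable when volatility is known to be constant.

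\section{Inefficiency of polynomial moment conditions}
\label{sec:poly}

Suppose now that the volatility is iid, as in the asymptotic theory of \citet{KW}. A GMM estimator based on polynomial moment conditions has, for any weighting, a polynomial influence function $\psi(\varepsilon_t)$ for $\vartheta_{ij}$. The identity $(G'WG)^{-1}G'WG=I$ for its Jacobian $G$ implies
\begin{equation}\label{eq:unbiased}
\E[\varepsilon_{l,t}\,\partial_k\psi(\varepsilon_t)]=\mathbf 1\{(k,l)=(i,j)\}\qquad\text{for all }k\ne l .
\end{equation}

\begin{proposition}\label{prop:poly}
Let Assumption~\ref{ass:shocks} hold, and let $\log\sigma_t$ be normal with variance $\omega^2>0$ and independent of $\eta_t$. If $\psi$ is a polynomial of degree $d$ that satisfies \eqref{eq:unbiased} and $\E|\eta|^{2d}<\infty$, then
\[
\operatorname{Var}\psi(\varepsilon_t)\ \ge\ \frac{V^o_{ij}}{1-\prod_{m=1}^d(1-e^{-m\omega^2})}\ \ge\ (e^{\omega^2}-1)\,V^o_{ij}.
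\]
\end{proposition}

The product has a positive limit as $d\to\infty$. Neither more variables nor higher orders therefore bring polynomial GMM to the oracle bound. For every fixed $n\ge4$, its variance relative to that of \eqref{eq:est} diverges as $\omega\to\infty$. The reason is that polynomial moments give the most weight to turbulent periods, although for the oracle every period is equally informative about $B_0$.

\section{Conclusion}
\label{sec:concl}

One common volatility factor invalidates the independence assumption, but in a large system of smooth non-Gaussian shocks it removes little information about the relative impact responses. The worst-case loss is the term \eqref{eq:Delta}, up to $O(n^{-2})$. Self-normalized mean-independence moments attain it without a model for the volatility or the densities. The efficiency results concern a single factor that scales all shocks equally, and they do not cover several factors or $n$ growing with $T$. The constants $C$ and $n_0$ have not been optimized, and finite-sample performance is not studied here.

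\appendix

\section{Proofs}

We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(\eta)$, $q=\prod_kq_k$, and $Xf(x)=x'\nabla f(x)$. Let $\cL$ be the span of the entries of $\ell$, and let $P$ be the projection onto $\cL$. Products of centered functions of single shocks are orthogonal unless they involve the same set of shocks. In particular, $\varphi_{kl}$ is the element of $\cL$ that has inner product one with $\lambda_k\eta_l$ and zero with the other entries of $\ell$. Except in the first proof, $c$, $C$ and $n_0$ denote positive constants that depend only on $\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Nonsingularity of $\cJ$ is Lemma~\ref{lem:rank}. Multiplying the first $n$ columns of $\hat G$ by a positive scalar changes neither $\hat h$ nor the lower right block of $(\hat G'\hat W\hat G)^{-1}$. We may therefore take $k_T=1$ and divide those columns by $\varsigma=T^{-1}\sum_t\sigma_t^{-1}$. Note that $\varsigma^{-1}\le T^{-1}\sum_t\sigma_t=O_p(1)$.

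\emph{Step 1: envelopes.} Let $\nu(x)=\min_l|x_{-l}|$. For $a\le2$, the derivatives of order $a$ of \eqref{eq:g} are bounded by $C2^{-d}(1+d)^a|x|\,|x_{-l}|^{-a-1}$. The number of functions with a given $d$ is polynomial in $d$. Hence, uniformly in $d_T$,
\[
|\nabla^ag(x)|\le C|x|\,\nu(x)^{-a-1},\qquad a=0,1,2 .
\]
Put $\nu_t=\nu(\eta_t)$ and $\rho_t=(|\eta_t|+|Z_{t-1}|/\sigma_t)/\nu_t\ge1$. Stability and Minkowski's inequality give $\sup_t\E|Z_t|^5<\infty$. By Cauchy--Schwarz, independence and Lemma~\ref{lem:basic}(iv), $\E\rho_t^{5/2}\le C$. Thus $\max_t\rho_t=O_p(T^{2/5})$.

Let $S=\E[g(\eta)g(\eta)']$ and $G=\E D(\eta)$. The function $g$ is smooth on almost every coordinate line, and integration by parts along these lines gives $G=\E[g\ell']$. Each entry of $g(x)$ and of $x_k\partial_kg(x)$ is some $x_l$ times a function of $x_{-l}$. Hence $\E g(\eta)=0$ and $\E[\eta_k\partial_kg(\eta)]=0$.

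\emph{Step 2: expansion of the sample moments.} Put $H=\tilde B^{-1}B_0-I_n$ and $b_t=\tilde B^{-1}(A_0-\tilde A)Z_{t-1}/\sigma_t$. Then $\tilde e_t/\sigma_t=\eta_t+b_t+H\eta_t$, and $|b_t+H\eta_t|\le\epsilon_T\rho_t\nu_t$ with $\epsilon_T=O_p(T^{-1/2})$. With probability tending to one, $\epsilon_T\rho_t\le1/2$ for all $t$. Since $\nu$ is 1-Lipschitz, we then have $|\nabla^ag|\le C\rho_t\nu_t^{-a}$ on the segment from $\eta_t$ to $\tilde e_t/\sigma_t$. Homogeneity and $\sigma_t^{-1}\le\rho_t\nu_t$ yield
\begin{align*}
|g(\tilde e_t)-g(\eta_t)-\nabla g(\eta_t)(b_t+H\eta_t)|&\le C\rho_t(\epsilon_T\rho_t)^2\le C\epsilon_T^{3/2}\rho_t^{5/2},\\
|g(\tilde e_t)g(\tilde e_t)'-g(\eta_t)g(\eta_t)'|+|D(\tilde e_t)-D(\varepsilon_t)|&\le C\rho_t^2(\epsilon_T\rho_t)\le C\epsilon_T^{1/2}\rho_t^{5/2}.
\end{align*}
Martingale differences $m_t$ in a Hilbert space satisfy $\E|\sum_tm_t|^{5/4}\le C\sum_t\E|m_t|^{5/4}$ with an absolute constant \citep{B88}. The arrays $g(\eta_t)g(\eta_t)'$, $\eta_t\otimes\nabla g(\eta_t)$ and $\sigma_t^{-1}Z_{t-1}\otimes\nabla g(\eta_t)$ are bounded by $C\rho_t^2$. Their averages are therefore within $O_p(T^{-1/5})$ of the averages of their conditional means given $\F_{t-1}$. Let $\gamma=O_p(T^{-1/2})$ stack $T^{-1}\sum_tb_t$ and the off-diagonal entries of $H$, and let $\bar g_0=T^{-1}\sum_tg(\eta_t)=O_p(T^{-1/2})$. We obtain
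\[
\hat S=S+O_p(T^{-1/5}),\qquad \hat G=G+O_p(T^{-1/5}),\qquad \bar g=\bar g_0+\hat G\gamma+O_p(T^{-7/10}).
\]

\emph{Step 3: the weight.} The nonrandom matrix $M_T=(S+I/\log T)^{-1}G$ minimizes $\E|M'g-\Pi\ell|^2+|M|^2/\log T$. Comparison with fixed finite combinations of the functions \eqref{eq:g} shows that $M_T'g\to\Pi\ell$ in $L^2$. Also $|M_T|\le C\log T$ and $\hat W\hat G=M_T+O_p(T^{-1/5}\log^2T)$. It follows that $\hat G'\hat W\hat G=\E[M_T'g\,\ell']+o_p(1)=\cJ+o_p(1)$. Since the $\eta_t$ are iid and all elements of $\cH$ have mean zero,
\[
\binom{\hat\mu}{\hat h}=\gamma+\cJ^{-1}\frac1T\sum_{t=1}^T(\Pi\ell)(\eta_t)+o_p(T^{-1/2}).
\]
Finally, $B_0^{-1}\hat B=(I_n+H)^{-1}(I_n+\hat H)=I_n-H+\hat H+O_p(T^{-1})$, which gives the claim.
\end{proof}

The next two proofs share one construction. Fix $i\ne j$, abbreviate $\varphi=\varphi_{ij}$, $V^o=V^o_{ij}$ and $\Delta=\Delta_{ij}$, and let $\sum'$ run over $k\ne i,j$. We have $X\varphi=F_0+F_i+F_j$, where $F_l=c_l\eta_l$ for $l\in\{i,j\}$ and
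\[
F_0=\frac{J_j\xi_i\eta_j-\xi_j\eta_i}{J_iJ_j-1},\qquad c_i=\frac{-\chi_j}{J_iJ_j-1},\qquad c_j=\frac{J_j\chi_i}{J_iJ_j-1}.
\]
Define
\begin{align*}
F&=-\sum_{m\in\{0,i,j\}}\frac{F_m}{\Gamma_m},&
\ell^\circ&=\sum_{l\in\{i,j\}}\frac{c_l}{\Gamma_l}{\sum}'\chi_k\varphi_{kl}\in\cL,\\
\delta&=F{\sum}'\tau_k+\ell^\circ,&
w&=F(\tau_i+\tau_j)-XF,
\end{align*}
and
\begin{equation}\label{eq:v}
v=\varphi+\delta+w=(\varphi+\ell^\circ)+\Big(F\sum_{k=1}^n\tau_k-XF\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
The vectors $\E[\psi_{ij}\ell]$ and $\E[\varphi\ell]$ are the same unit vector, so $P\psi_{ij}=\varphi$. Any other $\psi\in\cH$ with $P\psi=\varphi$ differs from $\psi_{ij}$ by an element of $\cH$ that is orthogonal to $\cL$, hence to $\Pi\ell$ and to $\psi_{ij}$. Therefore
\[
V_{ij}=\min\{\|\psi\|^2:\psi\in\cH,\ P\psi=\varphi\}.
\]
For every such $\psi$, \eqref{eq:v} and Lemma~\ref{lem:v}(iii) give $\ip\psi v=\ip\varphi{\varphi+\ell^\circ}=V^o$. With Lemma~\ref{lem:v}(ii), this yields the identity
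\[
\|\psi\|^2=V^o+\Delta-\|w\|^2+\|\psi-v\|^2 .
\]
Since $\|w\|\le C/n$, it remains to find one admissible $\psi$ with $\|\psi-v\|\le C/n$.

By Lemma~\ref{lem:approx}, there is $\psi_1\in\cH$ with $\|\psi_1-\varphi-\delta\|\le C/n$. As $P\delta=0$, the error $r=P\psi_1-\varphi$ has norm at most $C/n$. By Lemma~\ref{lem:uniform}, the restriction $M$ of $P\Pi$ to $\cL$ is invertible, with an inverse of norm at most $C$. Then $\psi=\psi_1-\Pi M^{-1}r$ lies in $\cH$, satisfies $P\psi=\varphi$, and is within $C/n$ of $v$.

For the order of $\Delta$, Lemmas~\ref{lem:basic}(iii) and~\ref{lem:v}(i) give $c\|X\varphi\|^2/n\le\Delta\le C/n$. If $X\varphi$ vanished, $\varphi$ would be constant on rays. This is impossible, because $\varphi$ is continuous, nonzero, and zero at the origin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define $H$ by $\sum_{k\ne l}H_{kl}\lambda_k\eta_l=(\varphi+\ell^\circ)/V^o$. Then $H_{ij}=\ip\varphi{\varphi+\ell^\circ}/V^o=1$. Observing the sample is equivalent to observing $x_t=B_0^{-1}(y_t-A_0Z_{t-1})$, $t\le T$.

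Take a $C^1$ density on $\R$ that is supported on $[-1,1]$ and has finite Fisher information $i_0$. Rescale it to a prior $\varpi$ for $h$ on $[-a/\sqrt T,a/\sqrt T]$. For large $T$, the joint density of $(h,s,x)$ is
\[
f=\varpi(h)\,\pi_T(s)\prod_{t=1}^T\frac{e^{-ns_t}q(\eta_t)}{\det(I_n+hH)},\qquad \eta_t=e^{-s_t}(I_n+hH)^{-1}x_t .
\]
We move $h$ and the latent volatility together while keeping the data fixed. At fixed $x$, we have $\partial\eta_t/\partial h=-(I_n+hH)^{-1}H\eta_t$ and $\partial\eta_t/\partial s_t=-\eta_t$. By \eqref{eq:v},
\begin{align*}
N&:=\frac1f\Big\{\frac{\partial f}{\partial h}+\frac1{V^o}\sum_t\frac{\partial\,[F(\eta_t)f]}{\partial s_t}\Big\}\\
&=\frac{\varpi'(h)}{\varpi(h)}+\sum_t\Big\{\frac{v(\eta_t)+F(\eta_t)\,\partial_t\log\pi_T(s)}{V^o}+r_h(\eta_t)\Big\},
\end{align*}
where $r_h$ is a combination of the $\lambda_k\eta_l$, $k\ne l$, and the $\tau_k$, with coefficients $O(h)$. The variables $h,s,\eta_1,\ldots,\eta_T$ are independent, and $v$, $F$, $r_h$ and $\partial_t\log\pi_T$ have mean zero. Hence
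\[
\frac{\E N^2}{T}\le\frac{i_0}{a^2}+\frac{\|v\|^2+\iota\|F\|^2}{(V^o)^2}+o(1).
\]

Let $\bar h$ be $\hat h_T$ clipped to $[-a/\sqrt T,a/\sqrt T]$, so that $T(\bar h-h)^2\le\min\{T(\hat h_T-h)^2,4a^2\}$. The variable $\bar h$ is bounded and depends only on $x$. The functions $f$ and $F(\eta_t)f$ and the derivatives above are integrable. Integration by parts in $h$ and in each $s_t$ thus gives $\E[(\bar h-h)N]=1$, and so $\E[T(\bar h-h)^2]\ge T/\E N^2$. Let $T\to\infty$ and then $a\to\infty$. The prior mean of the truncated risk has lower limit at least
\[
\frac{(V^o)^2}{\|v\|^2+\iota\|F\|^2}\ \ge\ 2V^o-\|v\|^2-\iota\|F\|^2=V^o+\Delta-\|w\|^2-\iota\|F\|^2,
\]
and Lemma~\ref{lem:v}(ii) gives the first claim. For a regular estimator, $\sqrt T(\hat h_T-h)$ has the same limit $\zeta$ under $h=z/\sqrt T$ for every $z$. By dominated convergence, the prior mean then tends to $\E\min\{\zeta^2,4a^2\}\le\E\zeta^2$, which gives the second claim.
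\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
We may center $\psi$. Integration by parts in $\eta_k$ turns the left-hand side of \eqref{eq:unbiased} into $\E[\psi(\sigma\eta)\lambda_k\eta_l]$. Hence $f(\sigma)=\E[\psi(\sigma\eta)\varphi_{ij}(\eta)\mid\sigma]$ has mean $V^o_{ij}$. Since $\E\varphi_{ij}=0$, $f$ lies in the span of $\sigma,\ldots,\sigma^d$. Let $R^2$ be the squared norm of the projection of the constant one onto this span. Two applications of Cauchy--Schwarz give
\[
(V^o_{ij})^2\le R^2\,\E f(\sigma)^2\le R^2\,V^o_{ij}\,\E\psi^2 .
\]
The normalized powers $\sigma^0,\ldots,\sigma^d$ have the Toeplitz Gram matrix $(e^{-(a-b)^2\omega^2/2})_{a,b=0}^d$. Up to diagonal factors, it is the Vandermonde matrix with nodes $e^{a\omega^2}$. The number $1-R^2$ is the ratio of its determinants for $d$ and $d-1$, so
\[
1-R^2=e^{-d^2\omega^2}\prod_{a=0}^{d-1}(e^{d\omega^2}-e^{a\omega^2})=\prod_{m=1}^d(1-e^{-m\omega^2}).
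\]
The last inequality of the proposition follows from $R^2\le\sum_{m\ge1}e^{-m\omega^2}$.
\end{proof}

\subsection{Lemmas}

All lemmas maintain Assumption~\ref{ass:shocks} and $n\ge4$.

\begin{lemma}\label{lem:basic}{\ }
\begin{enumerate}[label=(\roman*)]
\item $\E\lambda_k=\E\tau_k=\E\xi_k=\E[\tau_k\eta_k]=0$, $\ \E[\lambda_k\eta_k]=1$, $\ \E X\lambda_k=\chi_k$, and $\E X\tau_k=\E[\xi_k\eta_k]=\cI_k$.
\item $J_k\le\kappa$ and $q_k\le C$. For $a\le2$, $|X^a\lambda_k(x)|\le C(1+|x|)$ and $|X^a\tau_k(x)|\le C(1+x^2)$.
\item $cn\le\Gamma_l\le\Gamma_0\le Cn$ for $l\in\{i,j\}$.
\item $\E|\eta_{-l}|^{-5/2}<\infty$. The space $\cH$ contains every square integrable function $\eta_lh(\eta_{-l})$ with $h$ positively homogeneous of degree $-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the integration by parts formulas $\E[f\lambda_k]=\E f'$ and $\E[f\tau_k]=\E Xf$. They also give $J_k=\E\lambda_k'\le\kappa$. From $\E\lambda_k=0$ we get $|\lambda_k(0)|\le\kappa$, and $\sup q_k\le\E|\lambda_k|$. The rest of (ii) follows from the bounds on $\lambda_k'$ and $\lambda_k''$.

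For (iii), $\E[\tau_k\eta_k^2]=2$ gives $4/\E\eta_k^4\le\cI_k\le C$. Moreover, $\chi_k=\E[\tau_k(\lambda_k-\eta_k)]$ gives $\chi_k^2\le\cI_k(J_k-1)$. Hence $\cI_k-\chi_k^2V^o_{kl}\ge\cI_k(J_l-1)/(J_kJ_l-1)\ge c$.

For (iv), $\eta_{-l}$ has a bounded density in dimension at least three. Write $h(x)=h(x/|x|)/|x|$. The norm of $\eta_lh(\eta_{-l})$ is then the $L^2$ norm of $h$ for a finite measure on the unit sphere, and polynomials are dense in that space.
\end{proof}

\begin{lemma}\label{lem:rank}
$\cJ$ is nonsingular.
\end{lemma}

\begin{proof}
Suppose that $f=\sum_kb_k\lambda_k+\sum_{k\ne l}H_{kl}\lambda_k\eta_l$ is orthogonal to $\cH$, and fix $l$. By Lemma~\ref{lem:basic}(iv),
\[
\E[\eta_lf\mid\eta_{-l}]=b_l+\sum_{k\ne l}(H_{lk}\eta_k+H_{kl}\lambda_k)
\]
is orthogonal to $\prod_{k\ne l}|\eta_k|^{z_k}\mathbf 1\{e_k\eta_k>0\}$ for all signs $e_k$ and all $z_k\in(-1/2,0)$ with sum $-1$. Thus $b_l+\sum_{k\ne l}f_k(z_k,e_k)=0$, where
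\[
f_k(z,e)=\frac{\E[(H_{lk}\eta_k+H_{kl}\lambda_k)|\eta_k|^z\mathbf 1\{e\eta_k>0\}]}{\E[|\eta_k|^z\mathbf 1\{e\eta_k>0\}]}.
\]
There are at least three exponents, so any two of them can vary freely near $-1/(n-1)$. Changing one sign shows that $f_k$ does not depend on $e$ there. Differentiating along the constraint shows that all $f_k$ have the same constant derivative. So $f_k(z,e)=az+a_k$ on an interval.

Integration by parts gives $\E[\tau_k|\eta_k|^z\mathbf 1\{e\eta_k>0\}]=z\,\E[|\eta_k|^z\mathbf 1\{e\eta_k>0\}]$. Uniqueness of the Mellin transform on both half-lines now yields
\[
H_{lk}x+H_{kl}\lambda_k(x)=a\,(x\lambda_k(x)-1)+a_k\qquad\text{for all }x .
\]
In particular, $(H_{kl}-ax)\lambda_k(x)$ is affine. If $a\ne0$, this affine function vanishes at $H_{kl}/a$, so $\lambda_k$ is constant, which is impossible for a density. Hence $a=0$. As $q_k$ is not Gaussian, $\lambda_k$ is not affine, and so $H_{kl}=H_{lk}=a_k=0$. Then also $b_l=0$.
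\end{proof}

For $\cA\subset\{1,\ldots,n\}$ whose complement has $m\ge n/4$ elements, put
\[
U=\frac1m\sum_{k\notin\cA}\big(\log|\eta_k|-\E\log|\eta_k|\big),\qquad R=e^{-U}.
\]
The factor $R$ is positively homogeneous of degree $-1$ and does not involve the shocks in $\cA$. Let $\zeta_k=(\lambda_k-\eta_k)/(J_k-1)$, and let $\bar\chi$ be the vector with entries $\E X\zeta_k=\chi_k/(J_k-1)$, $k\in\cA$.

\begin{lemma}\label{lem:rescale}
Let $n\ge n_0$.
\begin{enumerate}[label=(\roman*)]
\item $\E[|U|^ae^{24|U|}]\le Cn^{-a/2}$ for $0\le a\le12$.
\item Let $b\in\R^{\cA}$, and let $K$ and $L$ be $\cA\times\cA$ matrices with zero diagonal. Then
\[
f=\sum_{l}b_l\eta_l+\sum_{k\ne l}(K_{kl}\zeta_k+L_{kl}\eta_k)\eta_l
\]
satisfies $\dist(f,\cH)^2\le Cn^{-1}\big(|b|^2+|K|^2+|L|^2+|K'\bar\chi|^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Bounded densities and unit variances give $\E|\eta_k|^{\pm1/2}\le C$. Each centered summand in $U$ therefore has a moment generating function bounded by $e^{Cz^2}$ for $|z|\le1/4$. Thus $\E e^{\sqrt m|U|/4}\le C$, and the claim follows once $\sqrt m/8\ge24$.

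(ii) By Lemma~\ref{lem:basic}(iv), $f(R\eta)\in\cH$. With $d_k=R\zeta_k(R\eta_k)-\zeta_k(\eta_k)$,
\[
f(R\eta)-f(\eta)=(R-1)\sum_lb_l\eta_l+(R^2-1)\sum_{k\ne l}L_{kl}\eta_k\eta_l+\sum_{k\ne l}K_{kl}d_k\eta_l .
\]
Condition on $U$. Taylor's formula in $U$ and Lemma~\ref{lem:basic}(ii) give
\[
|d_k|\le C|U|e^{2|U|}(1+|\eta_k|),\qquad \bar d_k:=\E[d_k\mid U]=-RU\bar\chi_k+O(U^2e^{2|U|}).
\]
Split $d_k$ into $d_k-\bar d_k$ and $\bar d_k$. By orthogonality, the terms in $b$, $L$ and $d_k-\bar d_k$ have conditional second moment at most $CU^2e^{4|U|}(|b|^2+|K|^2+|L|^2)$. The remaining term has conditional second moment
\[
\sum_l\Big(\sum_kK_{kl}\bar d_k\Big)^2\le Ce^{4|U|}\big(U^2|K'\bar\chi|^2+nU^4|K|^2\big).
\]
Now apply (i).
\end{proof}

\begin{lemma}\label{lem:uniform}
For $n\ge n_0$ and every $f_0\in\cL$, $\ \|\Pi f_0\|\ge c\|f_0\|$.
\end{lemma}

\begin{proof}
Write $f_0=\sum_kb_k\lambda_k+\sum_{k\ne l}H_{kl}\lambda_k\eta_l$ and $N^2=|b|^2+|H|^2$, so that $\|f_0\|\le CN$. Split the indices into three groups, each of size at least $n/4$. Every pair of indices avoids one group. For the complement $\cA$ of some group, the restrictions of $b$ and $H$ therefore satisfy $|b_\cA|^2+|H_\cA|^2\ge N^2/3$.

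Let $Q$ be the projection of $\R^\cA$ onto the span of $\bar\chi$, and put $Q^\perp=I-Q$. Let $L=H_\cA+H_\cA'$, and let $K$ be $Q^\perp H_\cA$ with its diagonal set to zero. Since $(Q^\perp H_\cA)'\bar\chi=0$ and the entries of $\bar\chi$ are bounded, $|K'\bar\chi|\le CN$. The function $f$ of Lemma~\ref{lem:rescale}(ii) with coefficients $(b_\cA,K,L)$ thus satisfies $\|f\|\le CN$ and $\|f-\Pi f\|\le CN/\sqrt n$. Because $\E[\zeta_k\lambda_k]=1$ and $\E[\zeta_k\eta_k]=0$,
\[
\ip f{f_0}=|b_\cA|^2+|Q^\perp H_\cA|^2+|L|^2 .
\]
As $Q$ has rank at most one, $QH_\cA Q=QLQ/2$. Also $QH_\cA Q^\perp=QLQ^\perp-(Q^\perp H_\cA Q)'$. Hence $|H_\cA|^2\le3|Q^\perp H_\cA|^2+3|L|^2$, and so $\ip f{f_0}\ge N^2/9$. Therefore
\[
CN\|\Pi f_0\|\ge\ip f{\Pi f_0}=\ip{\Pi f}{f_0}\ge N^2/9-CN^2/\sqrt n,
\]
which proves the claim for large $n$.
\end{proof}

\begin{lemma}\label{lem:v}{\ }
\begin{enumerate}[label=(\roman*)]
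\item The function $\delta$ is orthogonal to $\cL$ and to all square integrable functions of $(\eta_i,\eta_j)$, and $\|\delta\|^2=\sum_m\|F_m\|^2/\Gamma_m=\Delta$.
\item $\|F\|+\|w\|\le C/n$, $\ \E F=\E v=0$, and $\|v\|^2=V^o-\Delta+\|w\|^2$.
\item The function $F\sum_k\tau_k-XF$ is orthogonal to $\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $k\ne l$, the function $\tau_k\eta_l$ has inner product $\chi_k$ with $\lambda_k\eta_l$ and zero with the other entries of $\ell$. Its projection onto $\cL$ is thus $\chi_k\varphi_{kl}$, and the residual has squared norm $\cI_k-\chi_k^2V^o_{kl}$. Now
\begin{equation}\label{eq:delta}
\delta=-\frac1{\Gamma_0}{\sum}'F_0\tau_k-\sum_{l\in\{i,j\}}\frac{c_l}{\Gamma_l}{\sum}'(\tau_k\eta_l-\chi_k\varphi_{kl}).
\end{equation}
The summands belong to the distinct sets of shocks $\{i,j,k\}$ and $\{l,k\}$. This gives the orthogonality and the first expression for $\|\delta\|^2$. It equals \eqref{eq:Delta} because $\E[\xi_k\eta_k]=\cI_k$.

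(ii) By Lemma~\ref{lem:basic}, $|F|+|XF|\le Cn^{-1}(1+|\eta_i|)(1+|\eta_j|)$. The bounds follow, using sixth moments for $w$. Clearly $\E F=0$. Integration by parts gives $\E w=0$ and $\ip\varphi w=\ip{X\varphi}F=-\Delta$. By (i), $\|v\|^2=\|\varphi+w\|^2+\Delta$, which is the stated value.

(iii) We have $(F\sum_k\tau_k-XF)q=-\operatorname{div}(xFq)$. In polar coordinates $x=r\theta$, the radial integral of this function is $-\int_0^\infty\partial_r\{r^n(Fq)(r\theta)\}\,dr$. It vanishes for almost every $\theta$, because $Fq$ and the divergence are integrable. Elements of $\cH$ depend on $\theta$ only.
\end{proof}

\begin{lemma}\label{lem:approx}
For $n\ge n_0$, $\ \dist(\varphi+\delta,\cH)\le C/n$.
\end{lemma}

\begin{proof}
Put $Y_0=\Gamma_0^{-1}\sum'\tau_k$ and $Y_l=\Gamma_l^{-1}\sum'(\tau_k-\chi_kV^o_{kl}\lambda_k)$. By \eqref{eq:oracle} and \eqref{eq:delta}, $\varphi+\delta=f_1+f_2$ with
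\[
f_1=\varphi-\sum_{m\in\{0,i,j\}}F_mY_m,\qquad f_2=-\sum_{l\in\{i,j\}}\frac{c_l}{\Gamma_l}{\sum}'\frac{\chi_k\,\lambda_l\eta_k}{J_kJ_l-1}.
\]
In $f_2$, write $\lambda_l=(J_l-1)\zeta_l+\eta_l$ and split the indices $k$ into two halves. Each half has the form in Lemma~\ref{lem:rescale}(ii), with $\cA$ consisting of that half and $\{i,j\}$. The matrices $K$ and $L$ have entries $O(1/n)$ and vanish outside rows $i$ and $j$. Thus $|K|$, $|L|$ and $|K'\bar\chi|$ are at most $Cn^{-1/2}$, and $\dist(f_2,\cH)\le C/n$.

For $f_1$, take $\cA=\{i,j\}$. Put $\Omega=(1+|\eta_i|)(1+|\eta_j|)$ and $\bar Y=1+n^{-1}\sum'\eta_k^2$. By Lemma~\ref{lem:basic}, $|X^a\varphi|\le C\Omega$ and $|X^aY_m|\le C\bar Y$ for $a\le2$, and $|F_m|+|XF_m|\le C\Omega$. Every term of $f_1$ is $\eta_i$ or $\eta_j$ times a function of the other shocks, so $f_1(R\eta)\in\cH$ by Lemma~\ref{lem:basic}(iv). Taylor's formula in $U$ gives
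\begin{align*}
\varphi(R\eta)&=\varphi-U\,X\varphi+O(\Omega U^2e^{2|U|}),\\
F_m(R\eta)&=F_m+O(\Omega|U|e^{2|U|}),\\
Y_m(R\eta)&=Y_m-U\,XY_m+O(\bar YU^2e^{2|U|})=Y_m+O(\bar Y|U|e^{2|U|}).
\end{align*}
Since $X\varphi=\sum_mF_m$, the leading terms combine to $U\sum_mF_m(XY_m-1)$. Hence
\[
|f_1(R\eta)-f_1(\eta)|\le C\,\Omega\,e^{4|U|}\Big\{\bar YU^2+|U|\sum_m\big(|Y_m|+|XY_m-1|\big)\Big\}.
\]
By Lemma~\ref{lem:basic}(i) and the definition of $\Gamma_m$, we have $\E Y_m=0$ and $\E XY_m=1$. So $Y_m$ and $XY_m-1$ are sums of $n-2$ independent centered variables with $L^3$ norms at most $C/n$. By the Marcinkiewicz--Zygmund inequality, their $L^3$ norms are at most $Cn^{-1/2}$. The $L^3$ norm of $\bar Y$ is bounded, and $\Omega$ is independent of the other factors and bounded in $L^2$. H\"older's inequality with $\frac12=\frac13+\frac16$ and Lemma~\ref{lem:rescale}(i) give $\|f_1(R\eta)-f_1(\eta)\|\le C/n$.
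\end{proof}

\section{A starting value}
\label{app:start}

The following construction adds a volatility correction to the tensor diagonalization of \citet{C94}.

\begin{proposition}
In addition to Assumptions~\ref{ass:dgp} and~\ref{ass:shocks}, let $\sup_{t,T}\E\sigma_t^8<\infty$ and $\E|\eta|^8<\infty$. Suppose that, for every $k$, the skewness $\gamma_{3k}$ or the excess kurtosis $\gamma_{4k}$ of $\eta_k$ is nonzero. Then there are estimators that satisfy \eqref{eq:start} up to the order and signs of the columns, also along local alternatives for $B_0$.
\end{proposition}

\begin{proof}
All bounds below are locally uniform in $B_0$. For $a=2,3,4$, the averages $m_a=T^{-1}\sum_t\sigma_t^a$ and their inverses are $O_p(1)$.

Let $\tilde A$ be the least squares estimator. Write $Z_t=Z_t^\circ+(0,(\varepsilon_t',\ldots,\varepsilon_{t-p+1}')\Psi')'$, where $Z_t^\circ$ is linear in $Z_{t-p}$ with first entry one, and $\Psi$ is block triangular with diagonal blocks $B_0$. Cross products between different dates are martingale differences. Hence
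\[
\frac1T\sum_tZ_tZ_t'=\frac1T\sum_tZ_t^\circ Z_t^{\circ\prime}+\operatorname{diag}(0,m_2\Psi\Psi')+o_p(1).
\]
The first matrix on the right is positive semidefinite and $O_p(1)$, with upper left entry tending to one. The sum therefore has an inverse that is $O_p(1)$. As $T^{-1}\sum_t\varepsilon_tZ_{t-1}'=O_p(T^{-1/2})$, we get $\tilde A-A_0=O_p(T^{-1/2})$.

By the same martingale bound, the $a$-th sample moment tensor of the residuals is $m_a\E[(B_0\eta)^{\otimes a}]+O_p(T^{-1/2})$. Let $\tilde\Sigma$ be the one for $a=2$. Let $o_k$ be the columns of the orthogonal matrix $O=(B_0B_0')^{-1/2}B_0$, and put $\bar m_a=m_a/m_2^{a/2}\ge1$. After whitening by $\tilde\Sigma^{-1/2}$, the third and fourth tensors are within $O_p(T^{-1/2})$ of those of the forms
\[
\bar m_3\sum_k\gamma_{3k}(o_k'z)^3,\qquad \bar m_4\sum_k\gamma_{4k}(o_k'z)^4+3\bar m_4|z|^4 .
\]

View fourth-order tensors as quadratic forms on symmetric matrices $M$. The tensor of $3|z|^4$ becomes the positive definite form $(\operatorname{tr}M)^2+2|M|^2$, and the sum over $k$ has rank at most $n$. Relative to this positive definite form, $\bar m_4$ is thus an eigenvalue of the fourth tensor of multiplicity at least $n(n-1)/2$. For $n\ge4$, that is more than half of the dimension $n(n+1)/2$. By Weyl's inequality, the median sample eigenvalue $\tilde m$ equals $\bar m_4+O_p(T^{-1/2})$.

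Subtract $3\tilde m|z|^4$ from the fourth sample tensor. Let $\tilde O$ be an orthonormal basis that minimizes the sum of squared off-diagonal entries of the two tensors. The criterion is $O_p(T^{-1})$ at $O$. The criterion of the two exact diagonalizable tensors is therefore $O_p(T^{-1})$ at $\tilde O$. With $Q=\tilde O'O$, Cauchy--Schwarz gives $(\sum_k\gamma_{ak}Q_{lk}^a)^2\le\sum_k\gamma_{ak}^2Q_{lk}^4$ for $a=3,4$. The exact criterion is thus at least
\[
\sum_k(\gamma_{3k}^2+\gamma_{4k}^2)\Big(1-\sum_lQ_{lk}^4\Big)\ \ge\ \sum_k(\gamma_{3k}^2+\gamma_{4k}^2)\Big(1-\max_lQ_{lk}^2\Big).
\]
Hence $Q$ is within $O_p(T^{-1/2})$ of a signed permutation matrix. Take $\tilde B=\tilde\Sigma^{1/2}\tilde O$ and $k_T=m_2^{-1/2}$.
\end{proof}

\end{document}
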